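# An Elementary Proof of Welfare Equivalence in Convex Microgrid Markets With Dynamic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a theorem of Salehi, Chen, Petersen, Ratnam and Shi on microgrids with linear dynamic loads and voltage constraints. Assume that utilities are concave, energy consumption is convex, and Slater's condition holds. The theorem says that an allocation maximizes the social welfare exactly when it belongs to a competitive equilibrium, where the prices attached to the voltage limits are nonnegative. We give a short proof that uses only the definition of convexity and the existence of suprema. The prices are constructed one at a time by a single induction, with no appeal to a duality theorem, a separation theorem or Farkas' lemma. The proof covers nonsmooth data and the weak form of Slater's condition, in which affine constraints need not hold strictly. Finally, two examples show that neither the sign condition nor Slater's condition can be dropped.

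## I. Introduction

In a microgrid market, each prosumer schedules its own loads and trades energy at a price that depends on its location. Such a market is useful if these private decisions add up to the best schedule that the network can carry. Statements of this kind are versions of the two welfare theorems of microeconomics [2].

The equivalence between competitive equilibrium and welfare maximization was established for static loads with voltage constraints by Li [3], and for dynamic loads without voltage constraints by Chen et al. [4]. Salehi et al. [1, Theorem 1] treat both features together, under convexity assumptions and Slater's condition. They apply strong duality to the welfare problem, transfer the dual solution to the prosumers' problems, and apply strong duality there as well. Recent work on related markets also obtains the prices as Lagrange multipliers [5], [6]. In [6], only the network constraints are dualized, and differentiability and strict feasibility are assumed.

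Dualizing only the network constraints shortens the calculation. It leaves the real difficulty, the existence of prices, inside a cited multiplier theorem. When affine constraints may be tight at every feasible point, the standard proof of that theorem passes through a theorem of the alternative and a special separation theorem for polyhedra [7, Theorems 28.2, 21.2 and 20.2].

In this paper, we replace that chain of results by one short induction. The contributions are as follows.

- We prove [1, Theorem 1] in full, under its convexity and Slater assumptions, without invoking any external theorem.
- We treat the balance equations, the voltage limits and the device limits by the same inductive step. No rank condition, compactness or differentiability is used.
- We show by example that the sign condition on the voltage prices, which is implicit in the definition of equilibrium in [1], cannot be removed. The same holds for Slater's condition.

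The induction combines two old ideas. Discarding a constraint or else restricting to its hyperplane is the scheme of algebraic proofs of the linear Farkas lemma, such as Bartl's [9] (see also [10]). Extending an inequality off a hyperplane by comparing slopes is the basic step in the proof of the Hahn–Banach theorem [11, Theorem 3.2]. Our contribution is to combine them on an open domain that absorbs all the nonlinear constraints.

Section II recalls the model. Section III defines the market and proves the theorem. Section IV contains the examples, and Section V concludes.

## II. Problem Formulation

In this section, we recall the model of [1].

### A. Microgrids With Dynamic Loads

Prosumers are indexed by $\mathcal N=\{1,\dots,n\}$, and time intervals of length $\Delta>0$ by $\mathcal T=\{0,\dots,T-1\}$. Prosumer $i$ has a given initial state $\mathbf x_i(0)\in\mathbb R^d$ and a net supply $a_i(t)\in\mathbb R$. It chooses controls $\mathbf u_i(t)\in\mathbb R^m$ and power injections $p_i(t)\in\mathbb R$ for $t\in\mathcal T$, which we collect in a vector $z_i=(\mathbf U_i,\mathbf p_i)$. Its state follows

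$$\mathbf x_i(t+1)=\mathbf A_i\mathbf x_i(t)+\mathbf B_i\mathbf u_i(t),\qquad t\in\mathcal T. \tag{1}$$

Throughout, we use (1) to regard each $\mathbf x_i(t)$ as an affine function of $z_i$. The *local constraints* are

$$p_i(t)\Delta\le a_i(t)-h_i(\mathbf u_i(t)),\qquad \underline{\mathbf x}_i\le\mathbf x_i(t)\le\overline{\mathbf x}_i,\qquad \underline{\mathbf u}_i\le\mathbf u_i(t)\le\overline{\mathbf u}_i,\qquad t\in\mathcal T, \tag{2}$$

where $h_i:\mathbb R^m\to\mathbb R$ is the energy consumption. Let $K_i$ be the set of $z_i$ satisfying (2). The utility of prosumer $i$ is

$$W_i(z_i)=\sum_{t\in\mathcal T}f_i(\mathbf x_i(t),\mathbf u_i(t))+\Phi_i(\mathbf x_i(T)),$$

where $f_i:\mathbb R^d\times\mathbb R^m\to\mathbb R$ and $\Phi_i:\mathbb R^d\to\mathbb R$.

An *allocation* is a vector $z=(z_1,\dots,z_n)$, written $(\mathbf U,\mathbf P)$ in [1]. We set $K=K_1\times\dots\times K_n$ and $W(z)=\sum_iW_i(z_i)$.

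### B. Microgrid Power Flows

The linearized power flow equations give the *network constraints*

$$\sum_{i\in\mathcal N}p_i(t)=0,\qquad t\in\mathcal T, \tag{3}$$

$$\underline v_k\le\tilde v_k(t):=\sum_{i\in\mathcal N}R_{ki}\,p_i(t)\le\overline v_k,\qquad k\in\mathcal N,\ t\in\mathcal T. \tag{4}$$

In a radial microgrid, $R_{ki}$ is twice the resistance shared by the paths from the feeder to nodes $k$ and $i$. Our proof works for any real matrix $R$. An allocation is *feasible* if it lies in $K$ and satisfies (3) and (4).

## III. Main Results

In this section, we define the market, construct prices by induction, and deduce the equivalence.

### A. Decentralized Energy Market

**Definition 1** (as in [1]). Prices $\boldsymbol\Lambda=(\lambda_i(t))\in\mathbb R^{nT}$ and an allocation $z^*$ form a *competitive equilibrium* if the following hold.

- **(E1)** For each $i$, the vector $z_i^*$ maximizes the payoff $W_i(z_i)+\sum_t\lambda_i(t)p_i(t)\Delta$ over $K_i$.
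- **(E2)** The allocation $z^*$ satisfies (3).
- **(E3)** The allocation $z^*$ satisfies (4).
- **(E4)** There are $\alpha(t)\in\mathbb R$ and $\underline\xi_k(t),\overline\xi_k(t)\ge0$ such that
$$\lambda_i(t)=\alpha(t)+\sum_{k\in\mathcal N}\big[\underline\xi_k(t)-\overline\xi_k(t)\big]R_{ki},\qquad i\in\mathcal N,\ t\in\mathcal T. \tag{5}$$
- **(E5)** At $z^*$, we have $\underline\xi_k(t)\big(\tilde v_k(t)-\underline v_k\big)=\overline\xi_k(t)\big(\overline v_k-\tilde v_k(t)\big)=0$ for all $k$ and $t$.

**Definition 2** (as in [1]). An allocation *maximizes the social welfare* if it maximizes $W$ over the feasible allocations.

**Remark 1.** The condition $\underline\xi_k(t),\overline\xi_k(t)\ge0$ is not displayed in [1, Definition 1], but it is imposed in both the Lagrangian and the pricing game of that paper. Example 1 shows that the equivalence is false without it.

### B. Pricing One Constraint at a Time

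We call a convex subset $D$ of a Euclidean space *relatively open* if its segments can be prolonged: for all $y,z\in D$, there is $\varepsilon>0$ with $z+\varepsilon(z-y)\in D$. This property passes to $\{z\in D: g(z)=0\}$ for any affine $g$, since an affine function that vanishes at two points vanishes on the line through them.

**Lemma 1.** *Let $D$ be a relatively open convex set, let $F:D\to\mathbb R$ be concave, and let $g_1,\dots,g_\ell$ be affine. Suppose that*

$$S=\{z\in D: g_1(z)\le0,\dots,g_\ell(z)\le0\}$$

*is nonempty and that $F\le0$ on $S$. Then there are $\mu_1,\dots,\mu_\ell\ge0$ such that $F\le\sum_j\mu_jg_j$ on $D$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is the hypothesis. For $\ell\ge1$, write $g=g_\ell$ and $S'=\{z\in D: g_j(z)\le0\text{ for all }j<\ell\}$. If $F\le0$ on $S'$, take $\mu_\ell=0$ and apply the induction hypothesis.

Otherwise, choose $\hat z\in S'$ with $F(\hat z)>0$. Then $\hat z\notin S$, so $g(\hat z)>0$. The segment from $\hat z$ to a point of $S$ contains a point $w\in S'$ with $g(w)=0$. The induction hypothesis therefore applies on $H=\{z\in D:g(z)=0\}$, and gives $\mu_1,\dots,\mu_{\ell-1}\ge0$ such that the concave function

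$$G:=F-\sum_{j<\ell}\mu_jg_j$$

is nonpositive on $H$.

If $y,z\in D$ and $g(y)<0<g(z)$, the convex combination $\dfrac{g(z)\,y-g(y)\,z}{g(z)-g(y)}$ lies in $H$. Concavity gives $g(z)G(y)-g(y)G(z)\le0$, that is,

$$\frac{G(z)}{g(z)}\le\frac{G(y)}{g(y)}. \tag{6}$$

At least one such $y$ exists, namely $w+\varepsilon(w-\hat z)$ for a suitable $\varepsilon>0$. Hence

$$\mu_\ell:=\sup\Big\{\frac{G(z)}{g(z)}: z\in D,\ g(z)>0\Big\} \tag{7}$$

is finite. It is positive because $G(\hat z)\ge F(\hat z)>0$. Finally, $G\le\mu_\ell\,g$ holds where $g>0$ by (7), where $g<0$ by (6), and where $g=0$ because $G\le0$ on $H$. ∎

**Remark 2.** The statement of Lemma 1 is a classical convex form of Farkas' lemma; compare [7, Theorems 21.2 and 28.2]. Formula (7) has a market interpretation. The price of a constraint is the supremum of the gain per unit of violation, after the other constraints have been paid for.

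### C. Competitive Equilibrium & Social Welfare

**Assumption 1.** The functions $f_i$ and $\Phi_i$ are concave and the functions $h_i$ are convex. There is a feasible allocation $z^\circ$ at which every non-affine inequality in (2) is strict.

The second requirement is the weaker of the two forms of Slater's condition in [8, Section 5.2.3], applied to the welfare problem. Thus [1, Assumption 1] implies Assumption 1, whichever form is intended there. If all $h_i$ are affine, as in the electric vehicle model of [1], the requirement is just feasibility.

**Theorem 1** (Salehi et al. [1]). *Let Assumption 1 hold.*

1. *If $z^*$ maximizes the social welfare, then there is $\boldsymbol\Lambda\in\mathbb R^{nT}$ such that $(\boldsymbol\Lambda,z^*)$ is a competitive equilibrium.*
2. *If $(\boldsymbol\Lambda,z^*)$ is a competitive equilibrium, then $z^*$ maximizes the social welfare.*

*Proof.* For any prices as in (E4), define the affine function

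$$M(z)=\Delta\sum_{t\in\mathcal T}\sum_{k\in\mathcal N}\Big[\alpha(t)p_k(t)+\underline\xi_k(t)\big(\tilde v_k(t)-\underline v_k\big)+\overline\xi_k(t)\big(\overline v_k-\tilde v_k(t)\big)\Big].$$

It has two properties.

- **(a)** By (5), the coefficient of $p_i(t)$ in $M$ is $\lambda_i(t)\Delta$. So $W+M$ is the sum of the payoffs plus a constant. Since $K$ is a product, (E1) holds if and only if $z^*$ maximizes $W+M$ over $K$.
- **(b)** At a feasible allocation, the terms containing $\alpha$ sum to zero and all other terms are nonnegative. So $M\ge0$ there, with equality if and only if that allocation satisfies (E5).

*Part 1.* Let $D$ be the convex set of allocations that satisfy all non-affine inequalities in (2) strictly. If there are none, $D$ is the whole space. Each of these finitely many inequalities reads $b(z)<0$ with $b$ real-valued and convex. For $y,z\in D$ and small $\varepsilon>0$,

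$$b\big(z+\varepsilon(z-y)\big)\le(1-\varepsilon)\,b(z)+\varepsilon\,b(2z-y)<0,$$

so $D$ is relatively open.

Write the affine constraints in (2)–(4) as $g_j\le0$, counting each equation in (3) as two inequalities. The set $S$ of Lemma 1 contains $z^\circ$ and consists of feasible allocations, so $F=W-W(z^*)$ is nonpositive on $S$. The lemma gives $\mu_j\ge0$ with

$$W-W(z^*)\le\sum_j\mu_jg_j\quad\text{on }D. \tag{8}$$

Let $\underline\xi_k(t)\Delta$ and $\overline\xi_k(t)\Delta$ be the multipliers of $\underline v_k-\tilde v_k(t)$ and $\tilde v_k(t)-\overline v_k$. Let $\alpha(t)\Delta$ be the multiplier of $-\sum_ip_i(t)$ minus that of $\sum_ip_i(t)$. Define $\boldsymbol\Lambda$ by (5), so that (E4) holds. On the right of (8), the network terms sum to $-M$ and the local terms are nonpositive on $K$. Therefore

$$W(z)+M(z)\le W(z^*) \tag{9}$$

for all $z\in K\cap D$.

Now take any $z\in K$. For $0<\varepsilon<1$, the point $(1-\varepsilon)z+\varepsilon z^\circ$ lies in $K\cap D$, so concavity gives

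$$(1-\varepsilon)(W+M)(z)+\varepsilon\,(W+M)(z^\circ)\le W(z^*).$$

Letting $\varepsilon\to0$ shows that (9) holds on all of $K$.

Taking $z=z^*$ in (9) gives $M(z^*)\le0$. By (b), $M(z^*)=0$ and (E5) holds. Then (9) says that $z^*$ maximizes $W+M$ over $K$, which is (E1) by (a). Conditions (E2) and (E3) hold because $z^*$ is feasible.

*Part 2.* The allocation $z^*$ is feasible by (E1)–(E3). For every feasible $z$, properties (a) and (b) give

$$W(z)\le W(z)+M(z)\le W(z^*)+M(z^*)=W(z^*).\qquad ∎$$

**Remark 3.** Part 2 is the usual argument for the first welfare theorem [2], and it does not use Assumption 1. The function $W+M$ is the familiar partial Lagrangian, as in [6]. By (a) and (b), Part 1 is exactly the assertion that the network constraints admit Lagrange multipliers. A proof that cites a multiplier theorem therefore cites the substance of Part 1. Here that work is done in full by Lemma 1 and the choice of $D$.

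## IV. Examples

In both examples, $T=\Delta=d=m=1$ and we omit the time argument. We take $\mathbf A_i=\mathbf B_i=0$, $\mathbf x_i(0)=0$, $\Phi_i=0$ and $a_i=0$. The state and voltage bounds are $\pm1$, the control bounds are $\pm3$, and every line has resistance $1/2$.

### A. Signs of the Voltage Prices

**Example 1.** Consider the path $0$–$1$–$2$, for which $R_{11}=R_{12}=R_{21}=1$ and $R_{22}=2$. Let $h_i(u)=u$ and $f_i(x,u)=-(u-2)^2$. Assumption 1 holds, and all inequalities are strict at $u=(-1,-1)$, $p=(0,0)$.

Take $\alpha=-2$ and $\overline\xi_2=-4$, with all other voltage prices zero. Then (5) gives $\lambda=(2,6)$. The best response of prosumer $i$ is $u_i=2-\lambda_i/2$ and $p_i=-u_i$, so $u=(1,-1)$ and $p=(-1,1)$. These injections are balanced and give $\tilde v=(0,1)$. Hence all of Definition 1 holds except for the sign of $\overline\xi_2$.

The welfare of this allocation is $-10$, whereas the feasible allocation $u=p=0$ has welfare $-8$. Thus Part 2 of Theorem 1 fails without the sign condition.

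### B. Slater's Condition

**Example 2.** Let $n=1$, $h_1(u)=u^2$ and $f_1(x,u)=u$. The only feasible allocation is $u=p=0$. It maximizes the social welfare, and its payoff is zero at every price. For any $\lambda\in\mathbb R$ and small $\varepsilon>0$, the choice $u=\varepsilon$, $p=-\varepsilon^2$ lies in $K_1$ and has payoff $\varepsilon-\lambda\varepsilon^2>0$. Thus Part 1 of Theorem 1 fails if Slater's condition is replaced by feasibility alone.

## V. Conclusions

We have given a self-contained proof that, under convexity and Slater's condition, the equilibrium allocations of the microgrid market in [1] are exactly its welfare maximizers. The nonlinear constraints define an open domain, and the affine constraints are priced on that domain one at a time. The converse direction is a single chain of inequalities. The proof establishes that prices exist; computing them efficiently is a separate question, studied for a related market in [6].
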